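# Partitioning Quantitative Attributes into Sublinearly Many Intervals at Fixed Support and Completeness Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how finely the $n$ quantitative attributes of a relational table must be partitioned before association rules are mined. For minimum support $m$ and partial completeness level $K$, where $1<K<1/m$, Srikant and Agrawal prescribe $2n/(m(K-1))$ equi-depth intervals per attribute. We show that, for fixed $m$ and $K$, every table has a $K$-complete partitioning with only $n/2^{\Omega(\log^* n)}=o(n)$ intervals per attribute. A deterministic polynomial-time algorithm finds it. Equi-depth partitioning can therefore be worse than optimal by an unbounded factor. We also give two lower bounds that hold for every method of partitioning. For fixed $m$ and $K$, some tables need $n^{1-o(1)}$ intervals per attribute. When $m$ tends to zero, $m(K-1)$ is sufficiently small in terms of $n$, and Boolean attributes are allowed, the original formula is asymptotically optimal, including its constant 2.

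## 1 Introduction

A quantitative association rule relates ranges of attribute values, as in "most customers aged 23 to 29 earn between 30 and 50 thousand". Srikant and Agrawal [SA96] mine such rules by cutting each quantitative attribute into *base intervals* and considering only ranges that are unions of base intervals. Any other range is rounded outward, which can increase the support of an itemset. A partitioning is *$K$-complete* if rounding multiplies the support of every frequent itemset by at most $K$.

Let $n$ be the number of quantitative attributes and $m$ the minimum support, and put
$$\delta=m(K-1).$$
The main result of [SA96] (Lemma 3 and Equation 2) is that $2n/\delta$ equi-depth intervals per attribute give a $K$-complete partitioning. Their Lemma 4 and Corollary 1 show that equi-depth intervals are the best choice when the completeness level is estimated from the largest support of a base interval. In this paper we ask how many intervals $K$-completeness itself requires.

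### 1.1 Where the Factor $n$ Comes From

Consider the table in Figure 1. The itemset {⟨Age: 23..25⟩, ⟨Income: 30..40⟩} is supported by record 1 alone. It rounds to {⟨Age: 23..29⟩, ⟨Income: 30..50⟩}, gaining record 3 through Age and record 2 through Income.

| Record | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Age | 23 | 25 | 29 | 34 | 38 | 41 |
| Income | 30 | 50 | 40 | 70 | 90 | 80 |

*Figure 1: A table with base intervals 23..29, 34..41 for Age and 30..50, 70..90 for Income*

In general an itemset has up to $2n$ endpoints, and their gains can add up. The analysis in [SA96] therefore gives every base interval a budget of $\delta/(2n)$. However, a record is gained at one endpoint only if it lies within the rounded ranges of all the other attributes. We show that this restriction forces most of the $2n/\delta$ cuts to be unnecessary when $n$ is large, whatever the table.

### 1.2 Our Approach

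We start with a partitioning that is too coarse. In each round we find a set of coarse intervals that could jointly cause a large gain, and we split them. A removal lemma, related to the Ruzsa–Szemerédi theorem, bounds the number of rounds.

Throughout, $1<K<1/m$. Our results are as follows.

- **Upper bound (Theorem 1).** Let $G=2^{\lfloor c\log^* n\rfloor}$, where $c>0$ is an absolute constant. If $n$ is large and $\delta\ge 1/G$, then $19n/(\delta G)$ intervals per attribute suffice for every table, and they can be found in polynomial time. Equi-depth partitioning needs $\lceil 2n/\delta\rceil$ intervals on some tables (Lemma 3).

- **The exponent of $n$ is optimal (Theorem 2).** For fixed $m$, $K$ and $\varepsilon>0$, and large $n$, some purely quantitative table needs more than $n^{1-\varepsilon}$ intervals per attribute.

- **A condition on $\delta$ is necessary (Theorem 3).** Let $n\to\infty$, $m\to0$ and $\delta\le\exp(-C\sqrt{\ln n\ln\ln n})$ for a suitable constant $C$. Then some tables with additional Boolean attributes need $(1-o(1))\,2n/\delta$ intervals per attribute.

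The factor $G$ grows extremely slowly and our constants are very large. The upper bound improves the order of growth, but gives no saving at practical table sizes.

### 1.3 Related Work

The closest earlier result is that of [SA96]. Other work on numeric attributes, such as [FMMT96] and [MY97], changes the criterion by which ranges are selected. We know of no earlier $o(n)$ bound for partial completeness on arbitrary tables.

Approximating boxes by a small family of boxes is also studied in discrepancy theory. For the uniform measure on the cube and boxes anchored at the origin, [DGS05] gives a grid with $O(\delta^{-1}\log n)$ points per axis and additive error $\delta$. Smaller covers that are not grids appear in [Gne08] and [Suz26]. Theorem 2 shows that arbitrary tables behave very differently. Brackets and containers for arbitrary measures are studied in [DGM22], where the objects counted are approximating sets, which need not come from a small grid.

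Our tools come from extremal graph theory. The triangle removal lemma originates in [RS78], and Fox [Fox11] proved it with a tower bound of logarithmic height. We need a version in which two of the three graphs are replaced by a comparison of real numbers (Lemma 5). Its proof adapts a known method: the weak regularity lemma [FK99] is iterated as in [CF12], with Fox's entropy potential and Pinsker's inequality as in [MS19]. Our lower bounds use the dense graphs of [AMS13], which build on [FL12], and Behrend's idea of taking lattice points on a sphere [Beh46].

## 2 Problem Statement and Decomposition

A table has $N$ records, $n$ quantitative attributes and any number of categorical attributes. The *values* of an attribute are those that occur in the table. The table is *tie-free* if no two records agree on a quantitative attribute. We assume that no value is missing. (For the upper bound, a missing value can be treated as a new smallest value.)

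An *item* is a categorical attribute with a value, or a quantitative attribute with a range whose endpoints are values. An *itemset* has at most one item per attribute. The *support* of a set of records is its size divided by $N$. The support of an itemset is that of the set of records satisfying all its items, and the itemset is *frequent* if its support is at least $m$. A *generalization* of an itemset is obtained by enlarging its ranges.

Following [SA96], a family $\mathcal P$ of frequent itemsets is *$K$-complete* if:

- $\mathcal P$ is closed under taking subsets;
- every frequent $X$ has a generalization $X'\in\mathcal P$ such that, for each $Y\subseteq X$, the corresponding subset of $X'$ has support at most $K\cdot\mathrm{support}(Y)$.

A *partitioning* divides the values of each quantitative attribute into base intervals. It is $K$-complete if the frequent itemsets whose ranges are unions of base intervals form a $K$-complete family. We assume $Km<1$, since otherwise one interval per attribute suffices. Thus $0<\delta<1-m$.

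**Notation.** Given a partitioning, $\widehat X$ is obtained from $X$ by enlarging each range to the smallest union of base intervals containing it. The *excess* of $X$ is the set of records that support $\widehat X$ but not $X$. We write $\log$ for the binary logarithm, and $\log^*x$ for the number of times it must be applied to $x$ to reach a number at most 1.

**Lemma 1** *A partitioning is $K$-complete if and only if $\mathrm{support}(\widehat X)\le K\cdot\mathrm{support}(X)$ for every frequent $X$. This holds whenever every itemset without categorical items has an excess of support at most $\delta$.*

**Proof:** Any generalization of $X$ built from base intervals also generalizes $\widehat X$, so the condition is necessary. It is sufficient because each $Y\subseteq X$ is frequent and $\widehat Y\subseteq\widehat X$. For the last claim, adding categorical items can only shrink the excess, and $\delta\le(K-1)\,\mathrm{support}(X)$ for frequent $X$. □

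**Lemma 2** *Let $s>0$. An interval of support $w$ can be split into at most $1+2w/s$ intervals, each of which is a single value or has support at most $s$.*

**Proof:** Scan the values in order. Start an interval with one value and extend it while its support stays at most $s$. Any two consecutive intervals have total support greater than $s$. If $k$ intervals result, then $\lfloor k/2\rfloor s\le w$. □

### 2.1 Problem Decomposition

We construct the partitioning in three steps.

1. Cut each attribute into $O(n/G)$ coarse intervals, called *cells*.
2. Generate polynomially many small sets of records, called *candidates*. They stand in for the exponentially many itemsets (Section 5.1).
3. While some candidate reveals cells that could hold a large excess, split those cells (Section 5.2).

Section 3 determines the worst case for equi-depth partitioning. Section 4 proves the lemma that bounds the number of rounds in Step 3, and Section 5 analyzes the algorithm. Section 6 gives the lower bounds.

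## 3 Equi-depth Partitioning

In a tie-free table, an equi-depth partitioning into $L\le N$ intervals gives each base interval $\lfloor N/L\rfloor$ or $\lceil N/L\rceil$ records. Rounding one endpoint then gains fewer than $N/L$ records, so $L=\lceil 2n/\delta\rceil$ suffices by Lemma 1. This is the bound of [SA96]. For equi-depth partitioning it is exact.

**Lemma 3** *For all $n$, $m$ and $K$, there is a tie-free table with $n$ quantitative attributes and one Boolean attribute on which no equi-depth partitioning with fewer than $2n/\delta$ intervals for each attribute is $K$-complete.*

**Proof:** Let $L_0=\lceil 2n/\delta\rceil-1$ and choose $w$ with
$$\frac{\delta}{2n}<w<\min\Big\{\frac1{L_0},\frac{1-m}{2n}\Big\}.$$
For large $N$, take $2n$ disjoint groups of $\lfloor wN\rfloor$ records and a further set of $\lfloor mN\rfloor+1$ records, called the core. In attribute $j$, give group $2j-1$ the smallest values and group $2j$ the largest. Let the Boolean attribute be true exactly on the core and the groups.

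Let $X$ require the Boolean attribute to be true, and let its range in attribute $j$ omit exactly groups $2j-1$ and $2j$. Then $X$ is supported exactly by the core. With at most $L_0$ equi-depth intervals, the first and last intervals each hold more than $\lfloor wN\rfloor$ records, so every range of $\widehat X$ is full. As $N$ grows, the support of $X$ tends to $m$ and that of $\widehat X$ tends to $m+2nw>Km$. □

## 4 A Removal Lemma for Thresholds

In this section $A$, $B$ and $I$ are finite nonempty sets. In the application, $A$ will be the records, $B$ the rounds of the algorithm, and $I$ the $2n$ directions in which a range can grow.

### 4.1 Weak Regularity

Let $\mathcal R$ be a pair consisting of a partition of $A$ and a partition of $B$. Its *order* is the larger of the two numbers of parts. For a function $w$ on $A\times B$, let $w_{\mathcal R}$ be obtained by averaging $w$ over each product of two parts. We write $\mathbb E$ for the uniform average over $A\times B$. The next lemma is due to [FK99]; we include its short proof.

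**Lemma 4** *Let $w:A\times B\to[0,\Gamma]$, let $\mathcal R$ have order at most $M$, and let $\xi>0$. Then $\mathcal R$ has a refinement $\mathcal R'$ of order at most $M2^{(\Gamma/\xi)^2}$ such that*
$$\big|\mathbb E[(w-w_{\mathcal R'})(a,b)\,\varphi(a)\psi(b)]\big|\le\xi$$
*for all $\varphi:A\to[0,1]$ and $\psi:B\to[0,1]$.*

**Proof:** Suppose the inequality fails for the current pair of partitions. By bilinearity it fails for the indicators of two sets. Refine the partitions by these sets, which at most doubles the order. By Cauchy–Schwarz the averaged function moves by more than $\xi$ in $L^2$. By orthogonality its mean square grows by more than $\xi^2$. The mean square never exceeds $\Gamma^2$, so there are at most $(\Gamma/\xi)^2$ steps. □

### 4.2 Bounding the Probability of Reaching a Threshold

Think of $f(a,i)$ as a position and $g(b,i)$ as a threshold. Suppose that we have a well-spread family of triples at which position equals threshold. The lemma says that its pairs $(a,b)$ must also reach the threshold in a non-negligible fraction of all directions $i$.

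**Lemma 5** *There is an absolute constant $C_0\ge1$ with the following property. Let $\Gamma\ge2$, and let $\nu$ be a probability distribution on $A\times B\times I$. Suppose that each of its marginals on $A\times B$, $A\times I$ and $B\times I$ is pointwise at most $\Gamma$ times the uniform distribution. Let $f:A\times I\to\mathbb R$ and $g:B\times I\to\mathbb R$ satisfy $f(a,i)=g(b,i)$ whenever $\nu(a,b,i)>0$.*

*Draw $(a,b)$ from the marginal $\nu_{AB}$, draw $i\in I$ uniformly and independently, and let $\tau$ be the probability that $f(a,i)\ge g(b,i)$. Then $\tau>0$ and*
$$\log^*(1/\tau)\le C_0\log\Gamma.$$

**Proof:** Put $w=|A||B|\,\nu_{AB}$, so that $0\le w\le\Gamma$. Then $\tau$ is the uniform average over $i$ of
$$\tau_i=\mathbb E\big[w(a,b)\,\mathbf 1\{f(a,i)\ge g(b,i)\}\big].$$

*Step 1: Choosing two partitions.* Define
$$M_0=100\Gamma,\qquad M_{j+1}=2^{2^{M_j}},\qquad \xi_j=10^{-6}(M_j\Gamma)^{-2}.$$
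Let $\mathcal R_0$ be the trivial pair of partitions. Obtain $\mathcal R_{j+1}$ from $\mathcal R_j$ by Lemma 4 with error $\xi_j$. We have $(\Gamma/\xi_j)^2=M_0^6M_j^4\le M_j^{10}$ and $M_j\ge200$. By induction, $\mathcal R_j$ has order at most $M_j$.

Given $\mathcal R$, a triple $(a,b,i)$ determines the parts $p\ni a$ and $q\ni b$. For each of the pairs $(p,i)$, $(q,i)$ and $(p,q)$, take the Kullback–Leibler divergence of its law under $\nu$ from its law under the uniform distribution on triples. Let $\Phi(\mathcal R)$ be the sum of these three divergences, with natural logarithms. Then $0\le\Phi\le3\ln\Gamma$, and $\Phi$ does not decrease under refinement.

Put $\kappa=2\cdot10^{-7}$ and $h=\lceil3\ln\Gamma/\kappa\rceil$. For some $j<h$,
$$\Phi(\mathcal R_{j+1})-\Phi(\mathcal R_j)\le\kappa.$$
Fix this $j$, and write $\mathcal R,\mathcal R',M,\xi$ for $\mathcal R_j,\mathcal R_{j+1},M_j,\xi_j$.

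*Step 2: Good triples.* Draw $(a,b,i)$ from $\nu$. Let $p\ni a$ and $q\ni b$ be the parts of $\mathcal R$, and put $\theta=f(a,i)=g(b,i)$. Consider three conditional laws under $\nu$:

- $\alpha$, the law of the first coordinate given $(p,i)$;
- $\beta$, the law of the second coordinate given $(q,i)$;
- $\gamma$, the law of the first two coordinates given $(p,q)$.

Let $u$ and $v$ be the uniform distributions on $p$ and $q$. A bar denotes the induced measure on the parts of $\mathcal R'$, or on pairs of parts. By the chain rule, $\Phi(\mathcal R')-\Phi(\mathcal R)$ is the expectation of
$$\Delta=D(\bar\alpha\,\|\,\bar u)+D(\bar\beta\,\|\,\bar v)+D(\bar\gamma\,\|\,\bar u\times\bar v).$$

Call the triple *good* if all of the following hold.

1. $\Delta\le10\kappa$.
2. $\alpha\{a':f(a',i)\ge\theta\}\ge1/10$.
3. $\beta\{b':g(b',i)\le\theta\}\ge1/10$.
4. The pair $(p,i)$ has $\nu$-probability at least $1/(10M|I|)$.
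5. The pair $(q,i)$ has $\nu$-probability at least $1/(10M|I|)$.
6. The value $d$ of $w_{\mathcal R}$ on $p\times q$ is at least $1/10$.

Each condition fails with probability at most $1/10$. For condition 1 this is Markov's inequality. For condition 2, given $(p,i)$ the element $a$ has law $\alpha$, and the failing elements form an upper tail of $f(\cdot,i)$ of mass less than $1/10$. Condition 3 is symmetric. For conditions 4 and 5, there are at most $M|I|$ pairs of each kind. For condition 6, a failing product $p\times q$ has $\nu$-probability less than a tenth of its uniform probability.

Hence the triple is good with probability at least $0.4$.

*Step 3: A good triple has $\tau_i\ge7\xi$.* Let $\alpha^+$ and $\beta^-$ be the unnormalized restrictions of $\alpha$ and $\beta$ to the sets in conditions 2 and 3. For parts $p'\subseteq p$ and $q'\subseteq q$ of $\mathcal R'$, put
$$x(p')=\min\Big\{1,\frac{\bar\alpha^+(p')}{\bar u(p')}\Big\},\qquad y(q')=\min\Big\{1,\frac{\bar\beta^-(q')}{\bar v(q')}\Big\}.$$
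By condition 1 and Pinsker's inequality, each of the three pairs of distributions in $\Delta$ is at total variation distance at most $\sqrt{5\kappa}=10^{-3}$. Since $\bar\alpha^+\le\bar\alpha$,
$$\sum_{p'}\bar u(p')x(p')\ \ge\ \sum_{p'}\bar\alpha^+(p')-\sum_{p'}\big(\bar\alpha(p')-\bar u(p')\big)_+\ \ge\ 0.099.$$
Likewise $\sum_{q'}\bar v(q')y(q')\ge0.099$.

On $p'\times q'$, the function $w_{\mathcal R'}$ equals $d\,\bar\gamma(p',q')/(\bar u(p')\bar v(q'))$. Therefore
$$\begin{aligned}
\sum_{a',b'}\alpha^+(a')\beta^-(b')\,w_{\mathcal R'}(a',b')
&\ge d\sum_{p',q'}\bar\gamma(p',q')\,x(p')y(q')\\
&\ge\tfrac1{10}\big(0.099^2-10^{-3}\big)\ \ge\ 8\cdot10^{-4}.
\end{aligned}\tag{1}$$

Now put
$$\varphi=\frac{|A|\,\alpha^+}{10M\Gamma},\qquad\psi=\frac{|B|\,\beta^-}{10M\Gamma}.$$
Conditions 4 and 5 and the bounds on the marginals show that $\varphi$ and $\psi$ take values in $[0,1]$. As $(10M\Gamma)^{-2}=10^4\xi$, inequality (1) says that $\mathbb E[w_{\mathcal R'}\varphi\psi]\ge8\xi$. Lemma 4 gives $\mathbb E[w\varphi\psi]\ge7\xi$. Whenever $\varphi(a')\psi(b')>0$ we have $f(a',i)\ge\theta\ge g(b',i)$. Thus $\tau_i\ge7\xi$.

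*Step 4: Averaging.* The set of $i$ with $\tau_i\ge7\xi$ has $\nu$-probability at least $0.4$. Its uniform probability is therefore at least $0.4/\Gamma$. Hence $\tau\ge\xi/\Gamma$, and
$$1/\tau\le M_0^3M_j^2\le M_j^5\le M_h.$$
Finally, $\log^*M_h\le2h+\log^*(100\Gamma)=O(\log\Gamma)$. □

## 5 Algorithm

Let $c=1/(6C_0)$ and set
$$G=2^{\lfloor c\log^*n\rfloor},\qquad r=\lfloor\sqrt{\log n}\rfloor,\qquad\lambda=\frac{12}{\delta r}.$$
In this section we assume that $\delta\ge1/G$ and that $n$ exceeds a large absolute constant. In particular, $G\le n$ and $r\ge2G\ge2/\delta>2$. Repeating all records equally often changes no support, so we may also assume $N\ge r^2$.

We first apply Lemma 2 with $s=G/n$, cutting each attribute into at most $1+2n/G$ cells. A cell is *open* if it has more than one value and has not yet been split. An open cell has support at most $G/n$. To *split* it, we apply Lemma 2 with $s=\delta/(4n)$, which adds at most $8G/\delta$ intervals. At any time, the base intervals are the unsplit cells and the pieces of the split cells.

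A *side* is a quantitative attribute together with a direction, increasing or decreasing. Let $I$ be the set of the $2n$ sides. The upper endpoint of a range belongs to the increasing side and the lower endpoint to the decreasing side.

For side $i$, number the cells of its attribute $1,2,\dots$ in its direction. Let $f(a,i)$ be the number of the cell containing record $a$. Splitting does not change these numbers.

### 5.1 Candidate Generation

For a nonempty set $U$ of records, define
$$\mathrm{top}_U(i)=\max_{a\in U}f(a,i).$$
Let $W(U)$ be the set of records $a$ for which $f(a,i)>\mathrm{top}_U(i)$ holds on at most $2n\lambda$ sides. These records lie within the bounding box of $U$, measured in cells, on almost every side.

We generate candidates by two-point sampling [CG89]. Choose a prime $\ell$ with $N\le\ell\le2N$, and label the records by distinct residues modulo $\ell$. For residues $y,z$, let $Q_{y,z}$ be the set of records with labels in $\{y+jz:0\le j<r^2\}$. The *candidates* are the nonempty subsets of the sets $Q_{y,z}$. There are at most $\ell^22^{r^2}\le4nN^2$ of them.

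**Lemma 6** *Every set $S$ of at least $\delta N/2$ records contains a candidate $U$ with $|S\setminus W(U)|\le\delta N/4$.*

**Proof:** For each side $i$, let $T_i$ consist of $\lceil N/r\rceil$ records of $S$ with the largest $f(\cdot,i)$. There are enough records because $1/r\le\delta/2$.

For uniform $y,z$, the $r^2$ residues $y+jz$ are uniform and pairwise independent. The number of them that label a record of $T_i$ has mean at least $r/2$, and its variance is at most its mean. By Chebyshev's inequality, $Q_{y,z}$ misses $T_i$ with probability at most $2/r$. Fix $y,z$ for which at most a $2/r$ fraction of the sides are missed, and let $U=Q_{y,z}\cap S$. It is nonempty since $r>2$.

If $U$ meets $T_i$, then at most $N/r$ records $a\in S$ have $f(a,i)>\mathrm{top}_U(i)$. Over all sides there are thus at most $(3/r)\cdot2nN$ such pairs $(a,i)$. Each record of $S\setminus W(U)$ accounts for more than $2n\lambda$ pairs. Hence $|S\setminus W(U)|\le3N/(r\lambda)=\delta N/4$. □

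### 5.2 Choosing the Cells to Split

A *trial* with candidate $U$ starts with no record covered and visits the sides in a fixed order. At side $i$ it proceeds as follows.

1. A cell of side $i$ is *eligible* if it is open and its number is at least $\mathrm{top}_U(i)$. If there is no eligible cell, skip the side.
2. Choose an eligible cell containing the most uncovered records of $W(U)$.
3. Declare those records covered *by side $i$*.

The trial *succeeds* if it covers at least $\delta N/8$ records.

In each *round*, the algorithm finds a candidate whose trial succeeds and splits all cells chosen in that trial. It stops when no trial succeeds. The factor 2 lost in the next proof is the usual one for greedy coverage [FNW78].

**Lemma 7** *When the algorithm stops, the partitioning is $K$-complete.*

**Proof:** Otherwise, by Lemma 1, some itemset $X$ without categorical items has an excess of more than $\delta N$ records. Each of these records lies beyond an endpoint of $X$, within the base interval containing that endpoint. This interval has more than one value. It is therefore either an open cell or a piece of support at most $\delta/(4n)$. There are at most $2n$ endpoints, so the pieces account for at most $\delta N/2$ records.

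Let $J$ be the set of sides on which $X$ has an endpoint in an open cell, and call that cell $c_i$. Let $S$ be the set of excess records lying in some $c_i$ with $i\in J$. Then $|S|>\delta N/2$. Take $U\subseteq S$ from Lemma 6, so that $|S\cap W(U)|>\delta N/4$.

Every record of $U$ supports $\widehat X$. For $i\in J$, the range of $\widehat X$ on side $i$ ends with the cell $c_i$. Hence $c_i$ is eligible in the trial with $U$.

Let $C$ be the set of records covered at the end of that trial. By the greedy choice, each side $i\in J$ covered at least as many records as $c_i$ contains from $W(U)\setminus C$. Summing over $J$ gives
$$|C|\ \ge\ |(S\cap W(U))\setminus C|\ >\ \delta N/4-|C|.$$
So the trial succeeds, a contradiction. □

### 5.3 Counting the Intervals

**Lemma 8** *The algorithm performs fewer than $n/G^2$ rounds.*

**Proof:** Suppose it performs at least $T=\lceil n/G^2\rceil$ rounds. Let $A$ be the set of records and $B$ the set of the first $T$ rounds. Let $g(b,i)$ be the number of the cell chosen by side $i$ in round $b$, or $N+1$ if the side was skipped.

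Let $\nu$ be uniform on the triples $(a,b,i)$ such that record $a$ was covered by side $i$ in round $b$. These triples satisfy $f(a,i)=g(b,i)$, and their number is $Z\ge\delta NT/8$. We bound the ratio of each marginal of $\nu$ to the uniform distribution.

- A record is covered at most once in a round. The ratio on $A\times B$ is thus at most $NT/Z\le8/\delta$.
- A chosen cell is split and is never open again, so $(a,i)$ determines $b$. The ratio on $A\times I$ is at most $2nN/Z\le16G^2/\delta$.
- A chosen cell holds at most $GN/n$ records. The ratio on $B\times I$ is at most $(GN/n)\cdot2nT/Z\le16G/\delta$.

Since $\delta\ge1/G$, Lemma 5 applies with $\Gamma=16G^3$. It gives
$$\log^*(1/\tau)\le C_0(4+3c\log^*n)=4C_0+\tfrac12\log^*n.\tag{2}$$

We now bound $\tau$ directly. Draw $(a,b)$ from $\nu_{AB}$ and $i$ uniformly, and let $U$ be the candidate of round $b$. We have $a\in W(U)$ and $g(b,i)\ge\mathrm{top}_U(i)$. So $f(a,i)>g(b,i)$ has probability at most $\lambda$.

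For fixed $(b,i)$, at most $GN/n$ records satisfy $f(a,i)=g(b,i)$. Each pair $(a,b)$ has probability at most $1/Z$. So equality has probability at most $TGN/(nZ)\le8G/(\delta n)$. Altogether, for large $n$,
$$\tau\le\frac{12G}{r}+\frac{8G^2}{n}\le\frac1{\log\log n}.$$
Thus $\log^*(1/\tau)\ge\log^*n-2$, which contradicts (2) for large $n$. □

**Theorem 1** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $G=2^{\lfloor c\log^*n\rfloor}$, $1<K<1/m$ and $m(K-1)\ge1/G$. Then every table with $n$ quantitative attributes, and any number of categorical attributes, has a $K$-complete partitioning with at most*
$$\frac{19\,n}{m(K-1)\,G}$$
*intervals for each quantitative attribute. It can be computed deterministically in time polynomial in the size of the input.*

**Proof:** Lemma 7 gives completeness. A round splits at most two cells of each attribute. By Lemma 8, an attribute ends with at most
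$$1+\frac{2n}{G}+2\cdot\frac n{G^2}\cdot\frac{8G}{\delta}\le\frac{19n}{\delta G}$$
intervals. There are fewer than $n$ rounds. Each round, and the final unsuccessful search, makes at most $4nN^2$ trials, and a trial takes polynomial time. □

By Lemma 1 of [SA96], the guarantee carries over to rules. If the minimum confidence is divided by $K$, every rule over the raw values has a mined generalization whose support and confidence are within a factor $K$ of its own.

For fixed $m$ and $K$, the hypotheses of Theorem 1 hold for all large $n$. Combining it with Lemma 3 gives the following.

**Corollary 1** *Fix $m$ and $1<K<1/m$. As $n\to\infty$, every table has a $K$-complete partitioning with $o(n)$ intervals per attribute. On some tables, equi-depth partitioning needs $2^{\Omega(\log^*n)}$ times as many intervals as the best partitioning.*

The optimality of equi-depth partitioning in [SA96] thus holds for the level estimated by their Equation 1, but not for the true completeness level.

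## 6 Lower Bounds

We now consider arbitrary partitionings. Both lower bounds apply even to the average number of intervals per quantitative attribute.

### 6.1 Mapping Graphs into Tables

Let $H$ be a bipartite graph with vertex classes $A$ and $B$. Call a matching of $H$ *triangular* if its edges can be listed as $a_1b_1,\dots,a_sb_s$, with $a_j\in A$ and $b_j\in B$, so that $a_kb_j$ is not an edge of $H$ when $k>j$. Such matchings are also known as uniquely restricted [GHL01]. A matching is *induced* if its endpoints span no other edge. Induced matchings are triangular.

**Lemma 9** *Let $H$ have $e>0$ edges, partitioned into $n$ triangular matchings, some of which may be empty. Let $\rho=e/(|A||B|)$ and $\eta>0$. There is a tie-free table with $n$ quantitative attributes, and a set of records in it called the core, such that:*

- *the support of the core lies strictly between $m$ and $m+\eta$;*
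- *for every partitioning with an average of $L$ intervals per attribute, some itemset is supported by the whole core and has an excess of support at least*
$$\frac{(1-m)\rho}{1+nL/(2e)}-\eta.$$

**Proof:** For each $a\in A$ and each sign $\sigma\in\{+,-\}$, create a *run* $(a,\sigma)$ of $t$ records. Add as the core the fewest records that make its support exceed $m$. As $t\to\infty$, the support of the core tends to $m$, and $t/N$ tends to $(1-m)/(2|A|)$.

Attribute $i$ corresponds to the $i$-th matching $a_1b_1,\dots,a_sb_s$. List $A$ with the unmatched vertices first, followed by $a_1,\dots,a_s$. Give the core the middle values. Going up from the core, place the runs $(a,+)$ in the order of the list. Going down from the core, place the runs $(a,-)$ in the same order. Each run occupies $t$ consecutive distinct values.

Fix a partitioning. For $b\in B$ we define an itemset $X_b$ with one range for each edge $ab$. Suppose this edge is in matching $i$. The base intervals of attribute $i$ cut the run $(a,\sigma)$ into some number $k(a,b,\sigma)$ of pieces. Take a largest piece, and use its value nearest the core as an endpoint. The two signs give the two endpoints of the range. The core supports $X_b$.

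The other records of the chosen piece lie outside this range but inside its rounding. They also satisfy every other range of $X_b$. Indeed, let $a'b$ be another edge, in matching $i'$. Since $a$ is adjacent to $b$, triangularity puts $a$ before $a'$ in the list for attribute $i'$. Both runs of $a$ therefore lie inside the range of $X_b$ in that attribute.

The excess of $X_b$ thus has at least $\sum_{a,\sigma}\big(t/k(a,b,\sigma)-1\big)$ records, where $a$ ranges over the neighbors of $b$.

Within one attribute, different pairs of an edge and a sign use disjoint runs. So the sum of $k(a,b,\sigma)-1$ over all $2e$ such pairs is at most $nL$. By convexity of $1/k$, some $X_b$ has an excess of at least
$$\frac{2e}{|B|}\left(\frac{t}{1+nL/(2e)}-1\right)$$
records. Divide by $N$ and take $t$ large. The error tends to zero uniformly in $L$. □

### 6.2 Fixed Support and Completeness Level

We use the following consequence of [AMS13, Theorem 2.6]. For every $\theta>0$ there is an integer $C\ge2$ such that, as $k\to\infty$ through even integers, there are graphs on $V=C^k$ vertices with $(1-o(1))V^2/2$ edges, whose edges are partitioned into at most $V^{1+\theta}$ induced matchings.

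**Theorem 2** *Fix $m$, $1<K<1/m$ and $0<\varepsilon<1$. For all large $n$, there is a tie-free table with $n$ quantitative attributes and no other attributes on which every $K$-complete partitioning has, on average, more than $n^{1-\varepsilon}$ intervals per attribute.*

**Proof:** Put $\theta=\varepsilon/4$ and take the largest of the above graphs with $V^{1+\theta}\le n$. Then $V\ge n^{1-\theta}/C^2$. Let $H$ be its bipartite double cover: $A$ and $B$ are copies of the vertex set, and each edge $xy$ gives the edges $(x,y)$ and $(y,x)$. Induced matchings lift to induced matchings. After adding empty matchings, Lemma 9 applies with $e=(1-o(1))V^2$, $\rho=1-o(1)$ and $\eta=1/n$.

If $L\le n^{1-\varepsilon}$, then $nL/(2e)=O(n^{-\varepsilon/2})$. Some itemset $X$ supported by the core therefore has an excess of support at least $1-m-o(1)$. This $X$ is frequent. Its support is at most $m+o(1)$, since its supporting records are disjoint from its excess. The support of $\widehat X$ is $1-o(1)$. As $Km<1$, Lemma 1 shows that the partitioning is not $K$-complete for large $n$. □

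### 6.3 Small Support

**Lemma 10** *Let $H$ be as in Lemma 9, and put*
$$L^*=\frac{2e}{n}\left(\frac{(1-m)\rho}{\delta}-1\right).$$
*There is a tie-free table with $n$ quantitative attributes and additional Boolean attributes on which every $K$-complete partitioning has, on average, more than $L^*-1$ intervals per quantitative attribute.*

**Proof:** We may assume $L^*>1$. The fraction in Lemma 9 is strictly decreasing in $L$ and equals $\delta$ at $L^*$. Let $\delta'>\delta$ be its value at $L^*-1$, and choose $\eta>0$ with $\delta'-\eta>(K-1)(m+\eta)$. To the table of Lemma 9, add one Boolean attribute for each set of records, true exactly on that set.

Suppose $L\le L^*-1$, and take the itemset $X$ given by Lemma 9. Form $Y$ by adding the Boolean item that selects the core together with the excess of $X$. Then $Y$ is supported exactly by the core, so it is frequent with support below $m+\eta$. Its excess has support at least $\delta'-\eta$. Hence $\mathrm{support}(\widehat Y)>K\cdot\mathrm{support}(Y)$. □

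**Theorem 3** *There is an absolute constant $C_1$ such that, for all $n\ge3$, $m$ and $1<K<1/m$, there is a tie-free table with $n$ quantitative attributes and additional Boolean attributes on which every $K$-complete partitioning has, on average, at least*
$$(1-m)\Big(1-\frac1{\ln n}\Big)\frac{2n}{\delta}-n\exp\big(C_1\sqrt{\ln n\ln\ln n}\big)$$
*intervals per quantitative attribute. For all $n\ge1$ and $\varepsilon>0$, the same statement holds with the bound $(1-m)(1-\varepsilon)\,2n/\delta-C(n,\varepsilon)$, where $C(n,\varepsilon)$ does not depend on $m$ or $K$.*

**Proof:** For integers $d\ge3$ and $u\ge1$, put $R=\lceil(dn)^{1/(d-2)}\rceil$ and $Q=Rdu$. The vectors of $\{0,\dots,R-1\}^d$ have at most $dR^2$ different lengths. Since $R^d/(dR^2)\ge n$, we can choose distinct vectors $v_1,\dots,v_n$ of equal length.

Let $B=\{1,\dots,Q\}^d$ and $A=\{1,\dots,Q+R\}^d$. Let the $i$-th matching join each $b\in B$ to $b+v_i\in A$, and let $H$ be the union of these matchings.

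List the edges of matching $i$ in nondecreasing order of $\langle b,v_i\rangle$. If $b+v_i$ is adjacent to some $b'\ne b$, then $b+v_i=b'+v_j$ with $j\ne i$. Hence
$$\langle b,v_i\rangle-\langle b',v_i\rangle=\langle v_j,v_i\rangle-\|v_i\|^2<0.$$
So the edge at $b$ precedes the edge at $b'$, and the matching is triangular.

Here $e=nQ^d$ and $\rho=n/(Q+R)^d$. Also $(Q/(Q+R))^d\ge1-1/u$. Lemma 10 therefore applies with
$$L^*\ge(1-m)\Big(1-\frac1u\Big)\frac{2n}{\delta}-2Q^d.$$

For the second claim, take $d=3$ and $u=\lceil1/\varepsilon\rceil$. For the first, take $d=2+\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ and $u=\lceil\ln n\rceil$. Then
$$Q^d\le(2du)^d(dn)^{1+2/(d-2)}\le n\exp\big(O(\sqrt{\ln n\ln\ln n})\big).\qquad\square$$

Together with the upper bound in Section 3, this gives the following.

**Corollary 2** *Let $m\to0$. Suppose that either $n$ is fixed and $\delta\to0$, or $n\to\infty$ and $\delta\le\exp(-2C_1\sqrt{\ln n\ln\ln n})$. Over tie-free tables with Boolean attributes allowed, the worst-case number of intervals per attribute needed for $K$-completeness is $(1+o(1))\,2n/\delta$.*

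## 7 Conclusions

We showed that, at fixed minimum support and completeness level, the worst-case number of intervals per attribute lies between $n^{1-o(1)}$ and $n/2^{\Omega(\log^*n)}$. The upper bound is attained in polynomial time, and equi-depth partitioning cannot attain it. At sufficiently small support, and with Boolean attributes allowed, no method asymptotically improves the formula of [SA96] in the worst case.

**Future Work:**

- We have not determined the exact saving for fixed $m$ and $K$. A much larger saving would have consequences in graph theory. Suppose $n/F(n)$ intervals always suffice for $m=1/2$ and $K=5/4$. Consider a bipartite graph with $V$ vertices in each class and at least $V^2/2$ edges, partitioned into $n$ induced matchings. Lemma 10 gives $V^2<n^2/F(n)+n$. Even $F(n)=\log\log n$ would thus go far beyond the bound $n\ge V2^{\Omega(\log^*V)}$ that follows from [Fox11].

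- For $\delta$ between $\exp(-O(\sqrt{\ln n\ln\ln n}))$ and $2^{-c\log^*n}$, we do not know whether $o(n/\delta)$ intervals suffice.

- The tables of Theorem 3 have very many Boolean attributes. The exact constant for purely quantitative tables remains open.

## References

[AMS13] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.*, 15:1575–1596, 2013. Theorem numbering as in arXiv:1111.0253.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32:331–332, 1946.

[CF12] D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.*, 22:1191–1256, 2012.

[CG89] B. Chor and O. Goldreich. On the power of two-point based sampling. *J. Complexity*, 5:96–106, 1989.

[DGM22] K. Dutta, A. Ghosh, and S. Moran. Uniform brackets, containers, and combinatorial Macbeath regions. In *Proc. ITCS*, 2022.

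[DGS05] B. Doerr, M. Gnewuch, and A. Srivastav. Bounds and constructions for the star-discrepancy via δ-covers. *J. Complexity*, 21:691–709, 2005.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

[FL12] J. Fox and P.-S. Loh. On a problem of Erdős and Rothschild on edges in triangles. *Combinatorica*, 32:619–628, 2012.

[FMMT96] T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama. Mining optimized association rules for numeric attributes. In *Proc. PODS*, 1996.

[FNW78] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 8:73–87, 1978.

[Fox11] J. Fox. A new proof of the graph removal lemma. *Ann. of Math.*, 174:561–579, 2011.

[GHL01] M. C. Golumbic, T. Hirst, and M. Lewenstein. Uniquely restricted matchings. *Algorithmica*, 31:139–154, 2001.

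[Gne08] M. Gnewuch. Construction of minimal bracketing covers for rectangles. arXiv:0807.4446, 2008.

[MS19] G. Moshkovitz and A. Shapira. A sparse regular approximation lemma. *Trans. Amer. Math. Soc.*, 371, 2019. arXiv:1610.02676.

[MY97] R. J. Miller and Y. Yang. Association rules over interval data. In *Proc. ACM SIGMOD*, 1997.

[RS78] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, volume II, pages 939–945. North-Holland, 1978.

[SA96] R. Srikant and R. Agrawal. Mining quantitative association rules in large relational tables. In *Proc. ACM SIGMOD*, pages 1–12, 1996.

[Suz26] K. Suzuki. Asymptotically optimal bracketing covers for anchored boxes with applications to star discrepancy. arXiv:2608.00899, 2026.
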